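# The distance to independence of a product of bivariate copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product of bivariate copulas (PBC) is a multivariate copula built from one bivariate copula per edge of a graph. Each pair of variables is known to approach independence as the degrees grow. We ask when the whole vector does. For every graph and all bivariate copulas, we prove that the squared Hellinger distance to independence equals, up to universal constants, the sum of the pairwise squared distances truncated at one. The lower bound holds between any two PBC copulas. The upper bound fails in that generality, but it holds on a common graph when the edge densities are bounded above and below, with a constant depending on these bounds. Consider an $n$-regular graph on $d$ vertices whose edges carry one copula with a bounded density, continuous and different from one at $(1,1)$. The vector then becomes independent in total variation if and only if $n/d^{1/3}\to\infty$. With an upper tail dependent copula it never does. We also obtain a Kakutani dichotomy and, for regular one-parameter families with known graph and margins, the minimax estimation rate on every graph.

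## 1 Introduction

A copula is a distribution function on $[0,1]^d$ with uniform margins. It describes the dependence within a random vector separately from the marginal laws [14]. Many bivariate families are available, and one way to reach higher dimensions is to multiply them.

Products of transformed copulas were studied by Liebscher [12], and products of distribution functions by Huang and Frey [8]. Mazo, Girard and Forbes [13] singled out the Product of Bivariate Copulas (PBC) model, in which the factors sit on the edges of a graph and the transformations are fixed by the degrees. Later work has given exact tail dependence formulas and Bayesian inference procedures for Liebscher's construction [1, 16].

The PBC model is subject to a tradeoff [13, Proposition 5]: a pair of variables tends to independence when one of them acquires many neighbors. This does not describe the joint law, because adding edges weakens each dependent pair but creates more of them. Does a highly connected PBC copula retain any dependence?

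For product measures, the answer to such questions goes back to Kakutani [10]: one adds up squared Hellinger distances. For Bayesian networks, Daskalakis and Pan [3] bound the squared distance by a sum over the vertices taken with their parents; see [5] for other divergences and for Markov random fields. These results rest on conditional independence, which PBC copulas generally lack even on a path. Criteria based on Hellinger processes [9] require the law of each variable given all the previous ones. Dimension-free two-sided estimates are known for Gaussian laws [4], but we are not aware of any for products of copulas.

The main contribution of this paper is a two-sided estimate of the distance from a PBC copula to independence in terms of its bivariate margins. Its constants depend neither on the dimension, nor on the graph, nor on the bivariate copulas, which may be singular. The lower estimate is proved between two arbitrary PBC copulas. A matching upper estimate is proved for two PBC copulas on the same graph with edge densities bounded above and below.

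Section 2 recalls the model. Section 3 states the comparison theorems. Section 4 uses them to find the degree at which dependence disappears, and Section 5 draws consequences for inference. The proofs are gathered in the Appendix.

## 2 Products of bivariate copulas

Let $S$ be the edge set of a simple graph on $\{1,\dots,d\}$ without isolated vertices. Cycles are allowed. We write $j\sim i$ when $\{ij\}\in S$, and $n_i$ for the degree of $i$. Each edge $e=\{ij\}$ carries a bivariate copula $C_{ij}$. The PBC copula is

$$\overline C(u)=\prod_{\{ij\}\in S}C_{ij}\big(u_i^{1/n_i},u_j^{1/n_j}\big).$$

Copulas are identified with probability measures, and $\Pi$ denotes the independence copula in any dimension.

The next facts are taken from [13]. If the pairs $\xi_{ij}=(V_{ij},V_{ji})\sim C_{ij}$ are independent across edges, then $\overline C$ is the law of the vector $U$ given by

$$U_i=\max_{j\sim i}V_{ij}^{\,n_i}.\tag{1}$$

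The law $\overline C_{ij}$ of $(U_i,U_j)$ is $\Pi$ if $\{ij\}\notin S$. On an edge, with $a=1/n_i$ and $b=1/n_j$,

$$\overline C_{ij}(u,v)=u^{1-a}v^{1-b}C_{ij}(u^a,v^b).\tag{2}$$

It follows that

$$\overline C(u)=\prod_{i}u_i\prod_{\{ij\}\in S}\phi_{ij}(u_i,u_j),\qquad \phi_{ij}(u,v)=\frac{\overline C_{ij}(u,v)}{uv}.\tag{3}$$

Two consequences of (2) will be used repeatedly. First, fix $i$, and let $P_j^{u}$ and $P_j^{\le u}$ be the laws of $U_j$ given $U_i=u$ and given $U_i\le u$. Differentiating (2) in $u$ shows that $P_j^u$ is a mixture of $P_j^{\le u}$, with weight $1-a$, and of the law with distribution function $v^{1-b}\partial_1C_{ij}(u^a,v^b)$. Hence, as measures,

$$P_j^u\ge(1-1/n_i)\,P_j^{\le u}.\tag{4}$$

Second, let $Af(u)=u^{-1}\int_0^uf$ be the Hardy operator, which has norm $2$ on $L^2(0,1)$, and put $Bf=f-Af=u(Af)'$. Subscripts indicate the variable on which these operators act. If $C_{ij}$ has a density $c_{ij}$, then $\overline C_{ij}$ has the density

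$$\overline c_{ij}(u,v)=\big[(A_1+aB_1)(A_2+bB_2)c_{ij}\big](u^a,v^b),\tag{5}$$

which is an average of values of $c_{ij}$.

Since $f^2-(Bf)^2=(u(Af)^2)'$, the operator $B$ preserves the $L^2$ norm of functions with zero integral. This is a classical fact [2, 6]. For two square integrable copula densities $c_{ij},c'_{ij}$ on the same edge, it gives

$$\|\overline c_{ij}-\overline c'_{ij}\|_2^2=\|B_1B_2(\overline c_{ij}-\overline c'_{ij})\|_2^2=a^2b^2\iint\big[B_1B_2(c_{ij}-c'_{ij})\big]^2(u^a,v^b)\,du\,dv.\tag{6}$$

## 3 Comparison with the bivariate margins

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\in[0,2]$, and let $\|P-P'\|=\int|dP-dP'|$. Since $H^2\le\|P-P'\|\le2H$, convergence in Hellinger distance is the same as convergence in total variation. For two copulas of dimension $d$, put

$$D(\overline C,\overline C')=\sum_{i<j}H^2(\overline C_{ij},\overline C'_{ij}).$$

Throughout, $K$ is a universal positive constant whose value may change from one occurrence to the next.

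The first theorem says that pairwise discrepancies always accumulate.

**Theorem 1.** *Let $\overline C$ and $\overline C'$ be any two PBC copulas of the same dimension, possibly on different graphs, and let $D=D(\overline C,\overline C')$. Then*

$$H^2(\overline C,\overline C')\ge\frac{D}{K+D}.$$

*Moreover, let*

$$T(u)=\sum_{i<j}h_{ij}(u_i,u_j),\qquad h_{ij}=\frac{d(\overline C'_{ij}-\overline C_{ij})}{d(\overline C'_{ij}+\overline C_{ij})}.$$

*If $D>0$, then $\overline C(T>0)+\overline C'(T\le0)\le K/D$.*

The second theorem is the main result. It says that the pairs account for the whole distance to independence.

**Theorem 2.** *For every PBC copula $\overline C$,*

$$K^{-1}\min\{1,D(\overline C,\Pi)\}\le H^2(\overline C,\Pi)\le K\min\{1,D(\overline C,\Pi)\}.$$

Neither inequality holds for general copulas. The upper one fails for dependent vectors with independent pairs. The lower one fails for $(1-\epsilon)\Pi+\epsilon\min(u_1,\dots,u_d)$, for which $H^2\le2\epsilon$ and $D\ge\binom d2\epsilon$.

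The representation (1) immediately gives $H^2(\overline C,\Pi)\le\sum_eH^2(C_e,\Pi)$, but this bound only grows as edges are added. Theorem 2 replaces $C_e$ by the much weaker $\overline C_e$. Its proof writes the density of $\overline C$ as the expectation of a product over the edges with complex random coefficients. This expectation is then controlled after exchanging coordinates with an independent uniform vector.

The upper bound does not extend to two arbitrary PBC copulas.

**Example 1.** On the triangle, let $\overline C$ carry the copula $\min(u,v)$ on every edge. Obtain $\overline C'$ by replacing $C_{12}$ with $(1-\epsilon)\min(u,v)+\epsilon uv$.

Under $\overline C$, the largest latent variable produces a tie almost surely. Under $\overline C'$, with probability $\epsilon/6$, the variables $V_{12}$ and $V_{21}$ are distinct and are the two largest, so that there is no tie. Thus $H^2(\overline C,\overline C')\ge\epsilon/6$.

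On the other hand, only one bivariate margin changes, and $\overline C'_{12}=(1-\epsilon)\overline C_{12}+\epsilon\Pi$. By (2), $\Pi\le2\overline C_{12}$ as measures. Hence $|d\overline C'_{12}/d\overline C_{12}-1|\le\epsilon$ and $D(\overline C,\overline C')\le\epsilon^2$.

Bounds on the densities exclude this behavior.

**Theorem 3.** *Let $\overline C$ and $\overline C'$ be PBC copulas on the same graph. Assume that all the $C_e$ and $C'_e$ have densities with values in $[m,M]$, where $0<m\le M<\infty$. Then*

$$H^2(\overline C,\overline C')\le\frac1{4m^3}\sum_{e\in S}\|\overline c_e-\overline c'_e\|_2^2\le\frac M{m^3}\,D(\overline C,\overline C').$$

## 4 Convergence to independence and singularity

In this section $D=D(\overline C,\Pi)$. By Theorem 2, a sequence of PBC copulas, of any dimensions, satisfies $\|\overline C-\Pi\|\to0$ if and only if $D\to0$. If $D\to\infty$, then $\|\overline C-\Pi\|\to2$ by Theorem 1, and we call the sequence *asymptotically singular*. A single observation then separates $\overline C$ from $\Pi$ with vanishing error.

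Formula (1) also makes sense on an infinite graph, where it leads to a dichotomy of Kakutani's type.

**Corollary 1.** *Let the graph be countably infinite with finite degrees. If $D=\infty$, then $\overline C$ is singular with respect to $\Pi$. If $D<\infty$ and every $C_e$ has a density, then $\overline C$ is absolutely continuous with respect to $\Pi$.*

It remains to evaluate $D$. The answer depends on the behavior of the edge copula near $(1,1)$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants.

**Proposition 1.** *Let every edge carry the same copula $C$. The constants below depend only on $C$.*

*(i) If $C$ has a bounded density $c$, continuous at $(1,1)$, with $c(1,1)\ne1$, then on every graph*

$$D\asymp\sum_{\{ij\}\in S}(n_in_j)^{-2}.$$

*(ii) If $C$ is Gaussian with correlation $r\in(0,1)$, then on $n$-regular graphs $D=d\,n^{-(3-r)/(1+r)+o(1)}$ as $n\to\infty$.*

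*(iii) If $C$ has upper tail dependence coefficient $\lambda>0$, then there is $\kappa>0$ such that on $n$-regular graphs*

$$D\ge\kappa\,\frac{d\log(n+1)}{n}\ge\kappa\log d.$$

The resulting thresholds are collected in Table 1.

Table 1: Behavior of the PBC copula on $n$-regular graphs as $d\to\infty$.

| Edge copula | Tends to independence | Asymptotically singular |
|---|---|---|
| As in Proposition 1 (i) | if and only if $n/d^{1/3}\to\infty$ | if $n/d^{1/3}\to0$ |
| Gaussian, $0<r<1$, with $n=d^{\gamma+o(1)}$ and $\gamma>0$ | if $\gamma>\frac{1+r}{3-r}$ | if $\gamma<\frac{1+r}{3-r}$ |
| Upper tail dependent | never | always |

**Example 2.** The Frank, Plackett and Farlie–Gumbel–Morgenstern copulas other than $\Pi$ satisfy (i). On the complete graph they give $H^2(\overline C,\Pi)\asymp d^{-2}$. Thus every pair is dependent, and yet the joint law tends to independence. A Gumbel copula other than $\Pi$ satisfies (iii), and on the same graph it gives an asymptotically singular sequence.

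## 5 Inference

In this section the graph and the margins are known, and $C_e$ has density $c_{\theta_e}$, where $\theta_e$ belongs to a nondegenerate compact interval $\Theta$. We write $\boldsymbol\theta=(\theta_e)_{e\in S}$ and make the following regularity assumption.

**(R)** The functions $c_\theta$ and $\dot c_\theta=\partial c_\theta/\partial\theta$ are continuous on $\Theta\times[0,1]^2$. Moreover $c_\theta>0$, and $\dot c_\theta(1,1)\ne0$ for all $\theta$.

Let $m$ and $M$ be the minimum and maximum of $c_\theta$ on $\Theta\times[0,1]^2$. The three families named first in Example 2 satisfy (R) when $\Theta$ is contained in $\mathbb R$, $(0,\infty)$ and $(-1,1)$ respectively. The constants in $\asymp$ now depend only on the family.

### 5.1 Fisher information

The full likelihood is computed in [13] by message passing on a tree. The next result limits what it can gain over the bivariate likelihoods, on any graph. Let $I$ be the Fisher information matrix of $U$. Let $J$ be the diagonal matrix whose entry $J_{ij}$ is the information on $\theta_{ij}$ in the pair $(U_i,U_j)$.

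**Proposition 2.** *Under (R), at every interior point of $\Theta^S$ we have $J_{ij}\asymp(n_in_j)^{-2}$ and, as quadratic forms,*

$$K^{-1}J\le I\le Mm^{-3}J.$$

Thus the Cramér–Rao bound for $\theta_{ij}$ based on its pair alone is at most $M/m^3$ times the bound based on the whole vector.

### 5.2 Estimation of the joint distribution

**Theorem 4.** *Under (R), given $N$ independent observations from $\overline C_{\boldsymbol\theta}$,*

$$\inf_{\widehat C}\sup_{\boldsymbol\theta\in\Theta^S}\mathbb E\,H^2(\widehat C,\overline C_{\boldsymbol\theta})\asymp\min\Big\{1,\sum_{\{ij\}\in S}\min\Big(\frac1N,\frac1{(n_in_j)^2}\Big)\Big\}.$$

*This rate is attained by estimating each parameter from its own pair. As $d\to\infty$, the maximum of this risk over all graphs on $d$ vertices tends to zero if and only if $N/d^{4/3}\to\infty$.*

The model may have $d(d-1)/2$ parameters, but the worst order of the risk is reached at intermediate degrees, of order $N^{1/4}$.

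## A Appendix

### A variance inequality

**Lemma 1.** *Let $U$ be given by (1). Let $f_j=f_j(U_j)$ and $f_{ij}=f_{ji}=f_{ij}(U_i,U_j)$ be bounded, where $\{ij\}$ need not be an edge. Then*

*(a)* $\operatorname{Var}\sum_jf_j\le2\sum_j\operatorname{Var}f_j$;

*(b)* $\operatorname{Var}\big(\sum_{j\ne i}f_{ij}\mid U_i\big)\le2\sum_{j\ne i}\operatorname{Var}(f_{ij}\mid U_i)$;

*(c)* $\operatorname{Var}\sum_{i<j}f_{ij}\le24\sum_{i<j}\mathbb Ef_{ij}^2+4\sum_i\mathbb E\big(\sum_{j\ne i}\mathbb E[f_{ij}\mid U_i]\big)^2$.

*Proof.* A square integrable function $X$ of the independent $\xi_e$ has an orthogonal Hoeffding decomposition $X=\sum_{R\subset S}X^R$, see [7]. Suppose that, for each $R\ne\emptyset$, at most $q$ of the components $X_k^R$ are nonzero. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}\sum_kX_k\le q\sum_k\operatorname{Var}X_k.\tag{7}$$

Let $\mathcal F_i=\sigma(\xi_{ij}:j\sim i)$. If each $X_i$ is $\mathcal F_i$-measurable, then (7) holds with $q=2$, since an edge has two ends. This proves (a).

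The same argument, applied to the edges avoiding $i$, proves (b) with conditioning on $\mathcal F_i$ in place of $U_i$. By the law of total variance, it remains to prove (b) for the variables $y_j=\mathbb E[f_{ij}\mid\mathcal F_i]$. The variable $y_j$ is a function of $(U_i,\xi_{ij})$ if $j\sim i$, and of $U_i$ otherwise. We may therefore keep only the neighbors and assume $n_i\ge2$.

Let $j^*$ be the neighbor attaining the maximum in (1). It is uniform and independent of $U_i$. Given $(U_i,j^*)$, the $\xi_{ij}$ are independent, so the conditional variances of the $y_j$ add up. The conditional means have the form $\alpha_j(U_i)+\beta_j(U_i)1\{j^*=j\}$, and

$$\operatorname{Var}(\beta_{j^*}\mid U_i)\le\frac1{n_i}\sum_j\beta_j^2\le2\sum_j\operatorname{Var}\big(\beta_j1\{j^*=j\}\mid U_i\big).$$

A second use of the law of total variance gives (b).

For (c), write $\sum_{i<j}f_{ij}=\sum_{i<j}r_{ij}+\sum_iX_i$, where

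$$r_{ij}=f_{ij}-\mathbb E[f_{ij}\mid\mathcal F_i]-\mathbb E[f_{ij}\mid\mathcal F_j],\qquad X_i=\mathbb E\Big[\sum_{j\ne i}f_{ij}\Bigm|\mathcal F_i\Big].$$

For $R\neq\emptyset$, the component $r_{ij}^R$ is $0$ or $\pm f_{ij}^R$, so $\operatorname{Var}r_{ij}\le\operatorname{Var}f_{ij}$. If $R$ is a single edge, $r_{ij}^R$ can be nonzero only when that edge is $\{ij\}$. For larger $R$, it can be nonzero only when $\{i,j\}$ meets every edge of $R$ while neither vertex does so alone. There are at most four such pairs: one vertex is an end of a fixed edge of $R$, and the other is an end of a fixed edge of $R$ avoiding the first.

Applying (7) with $q=4$ and with $q=2$ gives

$$\operatorname{Var}\sum_{i<j}f_{ij}\le8\sum_{i<j}\operatorname{Var}f_{ij}+4\sum_i\operatorname{Var}\sum_{j\ne i}f_{ij}.$$

Conditioning on $U_i$ in the last variances and using (b) proves (c). ∎

### Proof of Theorem 1

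We use the triangular discrimination $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$, which satisfies $H^2\le\Delta\le2H^2$. The function $(p-p')^2/(p+p')$ is convex and its partial derivatives lie in $[-3,1]$. Hence $\Delta$ is jointly convex, and it is $3$-Lipschitz in each argument for $\|\cdot\|$.

Put $\delta_{ij}=\Delta(\overline C_{ij},\overline C'_{ij})$, $\delta_i=\sum_{j\ne i}\delta_{ij}$ and $\delta=\sum_{i<j}\delta_{ij}\ge D$. Primes refer to $\overline C'$. The definition of $h_{ij}$ gives

$$\mathbb E'T=-\mathbb ET=\delta/2,\qquad\mathbb Eh_{ij}^2+\mathbb E'h_{ij}^2=\delta_{ij}.$$

Fix $i$. Since $U_i$ is uniform under both laws, $h_{ij}(u,\cdot)$ is, for almost every $u$, the derivative of $P_j'^{\,u}-P_j^u$ with respect to $P_j'^{\,u}+P_j^u$. Therefore

$$\sum_{j\ne i}\mathbb E'[h_{ij}\mid U_i=u]=-\sum_{j\ne i}\mathbb E[h_{ij}\mid U_i=u]=\tfrac12\psi_i(u),$$

where $\psi_i(u)=\sum_{j\ne i}\Delta(P_j^u,P_j'^{\,u})$ and $\int_0^1\psi_i=\delta_i$.

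We claim that $\int_0^1\psi_i^2\le K\delta_i$. We may assume $\delta_i>0$. The laws $P_j^u$ and $P_j^{\le u}$ coincide unless $j\sim i$, so (4) gives $\sum_j\|P_j^u-P_j^{\le u}\|\le2$. Since $u\,\partial_uP_j^{\le u}=P_j^u-P_j^{\le u}$, it follows that

$$\sum_{j\ne i}\|P_j^u-P_j^{\le w}\|\le2+2\log(w/u),\qquad u\le w\le1.$$

The same holds for $\overline C'$. The Lipschitz property then yields

$$\psi_i(u)\le\sum_{j\ne i}\Delta(P_j^{\le w},P_j'^{\,\le w})+12+12\log(w/u).$$

The sum on the right is at most $\delta_i/w$ by convexity, and it vanishes for $w=1$. Put $w_0=\min(1,\delta_i)$ and take $w=\max(u,w_0)$. Then $\psi_i(u)\le13+12\log^+(w_0/u)$, and

$$\int_0^1\psi_i^2\le13\,\delta_i+w_0\int_0^1(13-12\log s)^2\,ds\le K\delta_i.$$

This proves the claim.

Lemma 1 (c), applied under each law, now gives $\operatorname{Var}T+\operatorname{Var}'T\le K\delta$. The bound on the two error probabilities follows from Chebyshev's inequality. Finally, by the Cauchy–Schwarz inequality,

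$$\delta^2=(\mathbb E'T-\mathbb ET)^2\le\Delta(\overline C,\overline C')\,(\mathbb ET^2+\mathbb E'T^2)\le H^2(\overline C,\overline C')\,(2K\delta+\delta^2).$$

Since $\delta\ge D$, the theorem follows. ∎

### Proof of Theorem 2

The lower bound follows from Theorem 1, because $\Pi$ is a PBC copula. Since $H^2\le2$, it remains to prove that $H^2(\overline C,\Pi)\le K\sum_eH_e^2$, where $H_e=H(\overline C_e,\Pi)$.

In Steps 1 to 5 we assume that each $C_e$ has a density which is constant on the cells of a finite grid. Then $\overline C$ is absolutely continuous and piecewise smooth, and its density $\overline c$ is its mixed derivative almost everywhere. Step 6 removes this assumption.

**Step 1: a product representation of the density.** Let $\zeta_1,\dots,\zeta_d$ be independent complex variables, defined as follows. If $n_i=1$, then $\zeta_i=1$. Otherwise $\zeta_i$ has modulus $2$, and its argument has density $(1+\cos t)/(2\pi)$ on $[0,2\pi]$. In both cases $\mathbb E\zeta_i=1$ and $\mathbb E\zeta_i^k=0$ for $2\le k\le n_i$.

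By (3), $\overline c=\prod_i(1+u_i\partial_i)\prod_e\phi_e$. By Leibniz's rule, each $u_i\partial_i$ is applied to at most one factor (compare [16]). The moments of the $\zeta_i$ select exactly these terms, as in Cauchy's formula. Thus

$$\overline c(u)=\mathbb E_\zeta\prod_{\{ij\}\in S}\big[(1+\zeta_iu_i\partial_i)(1+\zeta_ju_j\partial_j)\phi_{ij}\big]=\mathbb E_\zeta\prod_{e\in S}(1+G_e).\tag{8}$$

Since $\phi_{ij}=A_1A_2\overline c_{ij}$, we have

$$G_{ij}=\sum_{\alpha,\beta}\zeta_i^{(\alpha)}\zeta_j^{(\beta)}g_{ij}^{\alpha\beta}(u_i,u_j),\qquad g_{ij}^{\alpha\beta}=A_1^\alpha A_2^\beta(\overline c_{ij}-1),$$

where $\zeta^{(0)}=\zeta$ and $\zeta^{(1)}=1-\zeta$. Here and below, the exponent attached to a vertex ranges over $\{0,1\}$ if its degree is at least two, and equals $0$ at a leaf.

**Step 2: size of the kernels.** Let $\omega(t)=\min(t^2,|t|)$. We show that

$$\iint\omega(g_{ij}^{\alpha\beta})\le KH_{ij}^2.\tag{9}$$

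For $\alpha=\beta=0$, this follows from $\omega(t)\le6(\sqrt{1+t}-1)^2$, valid for $t\ge-1$.

Next, let $f\ge0$ be an integrable function of one variable with $Af\le2f$. Write $f-1=f_1+f_2$, where $f_2=(f-1)1\{f>2\}$, and put $\kappa=\int f_2$. Where $f>2$, we have $\omega(Af-1)\le2f\le4f_2$. Where $f\le2$, we have $|Af-1|\le3$ and $0\le Af_2(u)\le\kappa/u$, so that

$$\omega(Af-1)\le2(Af_1)^2+\min(9,2\kappa^2/u^2).$$

By Hardy's inequality,

$$\int\omega(Af-1)\le8\int f_1^2+15\kappa\le15\int\omega(f-1).$$

If $n_j\ge2$, then (4) gives $A_2\overline c_{ij}\le2\overline c_{ij}$. If $n_i\ge2$, it gives $A_1\overline c_{ij}\le2\overline c_{ij}$, and hence also $A_1A_2\overline c_{ij}\le2A_2\overline c_{ij}$. Applying the univariate inequality in one variable, or in both successively, proves (9).

**Step 3: exchanging coordinates.** We compare $\overline C\otimes\Pi$ with $\Pi\otimes\overline C$, a device used for product measures in [17]. For $x=(x^0,x^1)\in[0,1]^{2d}$ and $\varepsilon\in\{0,1\}^d$, let $x^\varepsilon=(x_i^{\varepsilon_i})_i$. With $\varepsilon$ uniform and $0/0=0$, define

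$$\varrho(x)=\frac{\mathbb E_\varepsilon\big(\sqrt{\overline c(x^\varepsilon)}-\sqrt{\overline c(x^{1-\varepsilon})}\big)^2}{\mathbb E_\varepsilon\,\overline c(x^\varepsilon)}\le2.$$

Both $\varrho$ and Lebesgue measure are invariant under each exchange $x_i^0\leftrightarrow x_i^1$. Therefore, if $X^0\sim\overline C$ and $X^1\sim\Pi$ are independent,

$$H^2(\overline C,\Pi)\le H^2(\overline C\otimes\Pi,\Pi\otimes\overline C)=\int\varrho(x)\,\mathbb E_\varepsilon\overline c(x^\varepsilon)\,dx=\mathbb E\varrho(X^0,X^1).\tag{10}$$

**Step 4: a pointwise bound.** With $k,l\in\{0,1\}$, let

$$Q(x)=\sum_{\{ij\}\in S}\ \sum_{k,l,\alpha,\beta}g_{ij}^{\alpha\beta}(x_i^k,x_j^l)^2+\sum_i\sum_{k,l,\alpha}\Big(\sum_{j\sim i}g_{ij}^{\alpha0}(x_i^k,x_j^l)\Big)^2.$$

We show that, for almost every $x$,

$$\varrho(x)\le K\min\{1,Q(x)\}.\tag{11}$$

Since $\varrho\le2$, we may assume that $Q=Q(x)$ is below a small universal constant.

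Fix $x$. In this step, expectations and norms refer to the independent variables $Z_i=(\varepsilon_i,\zeta_i)$. At the point $x^\varepsilon$,

$$G_{ij}=\sum_{k,l,\alpha,\beta}g_{ij}^{\alpha\beta}(x_i^k,x_j^l)\,Y_i^{k\alpha}Y_j^{l\beta},\qquad Y_i^{k\alpha}=1\{\varepsilon_i=k\}\,\zeta_i^{(\alpha)}.$$

We have $|Y_i^{k\alpha}|\le3$, $\mathbb EY_i^{k0}=1/2$ and $\mathbb EY_i^{k1}=0$. In particular $G=\sum_eG_e$ has a real mean. Centering the $Y$'s gives

$$G-\mathbb EG=\sum_i\gamma_i(Z_i)+\sum_{\{ij\}\in S}\gamma_{ij}(Z_i,Z_j),$$

where every term has mean zero in each of its arguments. The coefficient of $Y_i^{k\alpha}-\mathbb EY_i^{k\alpha}$ in $\gamma_i$ is $\frac12\sum_l\sum_{j\sim i}g_{ij}^{\alpha0}(x_i^k,x_j^l)$. Hence

$$\sum_i\|\gamma_i\|_\infty^2+\sum_e\|\gamma_e\|_\infty^2\le KQ.$$

Real martingale differences $d_j$ satisfy $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$ for $p\ge2$, see [15]. Apply this to the real and imaginary parts of $d_j=\gamma_j+\sum_{i<j,\,i\sim j}\gamma_{ij}$. Apply it again inside each $d_j$, revealing $Z_j$ first. This gives $\|G-\mathbb EG\|_p\le Kp\sqrt Q$.

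Since $\sum_e|G_e|^2\le KQ$ is small, we also have $\sum_e|\log(1+G_e)-G_e|\le KQ$. Thus $\prod_e(1+G_e)=\exp(\mathbb EG+W)$, with $\|W\|_p\le K_1p\sqrt Q$ for all $p\ge2$ and a universal $K_1$. Using $k^k/k!\le3^k$, we get for small $Q$

$$\|\exp(W)-1\|_2\le\sum_{k\ge1}\frac{\|W\|_{2k}^k}{k!}\le\sum_{k\ge1}\big(6K_1\sqrt Q\big)^k\le K\sqrt Q.$$

By (8), $\overline c(x^\varepsilon)=\exp(\mathbb EG)(1+\eta(\varepsilon))$, where $\|\eta\|_2\le K\sqrt Q\le1/2$. The factor $\exp(\mathbb EG)$ cancels in $\varrho$. As $|\sqrt{1+\eta}-1|\le|\eta|$, we obtain $\varrho\le8\|\eta\|_2^2$, which proves (11).

**Step 5: integration.** The function $t\mapsto\min(1,t)$ is subadditive, so the terms of $Q(X^0,X^1)$ can be treated separately.

Let $[t]$ be the projection of $t$ onto $[-1,1]$, and let $g=g_{ij}^{\alpha\beta}$. The inequality $|[s]\,t|\le\omega(s)+\omega(t)$ and (9) give

$$\iint\big|[g]\,(\overline c_{ij}-1)\big|\le KH_{ij}^2.\tag{12}$$

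The pair $(X_i^k,X_j^l)$ has density $1$ or $\overline c_{ij}$. Hence, by (9) and (12),

$$\mathbb E\big([g(X_i^k,X_j^l)]^2\big)\le KH_{ij}^2.\tag{13}$$

Since $\min(1,t^2)=[t]^2$, this bounds the terms of the first sum in $Q$.

For the second sum, fix $i,k,l,\alpha$. Put $g_j=g_{ij}^{\alpha0}(X_i^k,X_j^l)$ and $\mu_j=\mathbb E([g_j]\mid X_i^k)$. Then

$$\min\Big\{1,\Big(\sum_{j\sim i}g_j\Big)^2\Big\}\le\sum_{j\sim i}[g_j]^2+2\Big(\sum_{j\sim i}([g_j]-\mu_j)\Big)^2+2\sum_{j\sim i}|\mu_j|.$$

Indeed, the first term on the right is at least one unless $g_j=[g_j]$ for all $j$.

The expectation of the middle term is at most $4\sum_j\mathbb E([g_j]^2)$. This follows from Lemma 1 (b) if $k=l=0$, from Lemma 1 (a) if $k=1$ and $l=0$, and from conditional independence if $l=1$.

For the last term, note that $\int g_{ij}^{\alpha0}(u,v)\,dv=0$. With $g=g_{ij}^{\alpha0}$, (9) and (12) therefore give

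$$\mathbb E|\mu_j|\le\iint\big|g-[g]\big|+\iint\big|[g]\,(\overline c_{ij}-1)\big|\le KH_{ij}^2.$$

Together with (13), these bounds give $\mathbb E\min\{1,Q(X^0,X^1)\}\le K\sum_eH_e^2$. The desired inequality follows from (10) and (11).

**Step 6: arbitrary copulas.** Let $C=C_{ij}$ be arbitrary, and let $c$ be the density of its absolutely continuous part. Split $\overline C_{ij}$ according to whether the edge $\{ij\}$ attains the maximum in (1) at neither end, one end or both ends. This shows that the absolutely continuous part of $\overline C_{ij}$ has density

$$(1-a)(1-b)\frac{C(s,t)}{st}+a(1-b)\frac{\partial_1C(s,t)}t+(1-a)b\frac{\partial_2C(s,t)}s+ab\,c(s,t),\tag{14}$$

where $s=u^a$ and $t=v^b$.

Let $C^{(p)}$ be obtained by spreading the mass of each dyadic square of side $2^{-p}$ uniformly over that square. Then $C^{(p)}\to C$ uniformly, and $c^{(p)}\to c$ almost everywhere by martingale convergence. Martingale convergence also gives $\partial_1C^{(p)}(s,t)\to\partial_1C(s,t)$ for dyadic $t$ and almost every $s$. By monotonicity in $t$, this holds for almost every $(s,t)$. The same is true of $\partial_2$.

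Thus (14) converges almost everywhere. For a law $P$ whose absolutely continuous part has density $f$, we have $H^2(P,\Pi)=2-2\int\sqrt f$. Fatou's lemma therefore gives $\limsup_pH(\overline C_e^{(p)},\Pi)\le H_e$.

Finally, $\overline C^{(p)}\to\overline C$ weakly, and the Hellinger distance is weakly lower semicontinuous. The inequality passes to the limit. ∎

### Proof of Theorem 3

By (5), $\overline c_e$ and $\overline c'_e$ are at most $M$, which gives the second inequality.

For $t\in[0,1]$, let $\overline C^t$ be the PBC copula built from $C_e^t=(1-t)C_e+tC'_e$. Its density $\overline c^t$ is the conditional expectation of $\prod_ec_e^t(\xi_e)$ given $U$, computed with independent uniform latent variables. It is therefore a polynomial in $t$ and is bounded away from zero. By the Cauchy–Schwarz inequality,

$$H^2(\overline C,\overline C')\le\frac14\int_0^1\!\!\int\frac{(\partial_t\overline c^t)^2}{\overline c^t}\,du\,dt.\tag{15}$$

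Fix $t$. We bound the inner integral by representing the score with counting-process martingales, as is done in one dimension in [6].

Since $C_e^t\ge m\Pi$ as measures, the pair $\xi_e$ can be drawn in two stages. Declare $e$ *free* with probability $m$, independently across edges. Draw $\xi_e$ from $\Pi$ if $e$ is free, and from the copula $(C_e^t-m\Pi)/(1-m)$ otherwise.

Let $\mathcal G$ be generated by the set of free edges and by the pairs on the other edges. Let $\eta_i$ be the proportion of free edges at $i$. Let $Y_i$ be the maximum in (1) over the other edges at $i$, with $Y_i=0$ if there are none. Given $\mathcal G$, the $U_i$ are independent, with distribution functions $F_i(u)=u^{\eta_i}1\{u\ge Y_i\}$.

When $\eta_i>0$, define the random signed measure

$$\Lambda_i(ds)=\eta_i^{-1}1\{U_i>Y_i\}\,\delta_{U_i}(ds)-1\{s>U_i\}\,\frac{ds}s$$

on $(0,1)$, where $\delta_x$ is the Dirac mass at $x$. Its total variation has moments of all orders. Integration against $F_i$ gives

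$$\mathbb E\big[1\{U_i\le u\}\Lambda_i(ds)\mid\mathcal G\big]=-F_i(u)\,1\{s>u\}\,\frac{ds}s,\tag{16}$$

$$\mathbb E\big[\Lambda_i(ds)\Lambda_i(ds')\mid\mathcal G\big]=\eta_i^{-1}F_i(s)\,\delta_s(ds')\,\frac{ds}s.\tag{17}$$

In (17), the two contributions on $\{s<s'\}$ are $\pm F_i(s)\,ds\,ds'/(ss')$, and they cancel. Taking $u=1$ in (16) shows that $\Lambda_i$ is conditionally centered.

Let $w_e=B_1B_2(\overline c'_e-\overline c_e)$. The difference $\phi'_e-\phi_e$ between the factors (3) of the two models vanishes when either argument is $1$. Hence

$$(\phi'_e-\phi_e)(u,v)=\int_u^1\!\!\int_v^1w_e(s,s')\,\frac{ds\,ds'}{ss'}.$$

Put

$$R=\frac1m\sum_{\{ij\}\text{ free}}\iint w_{ij}\,d\Lambda_i\,d\Lambda_j.$$

Conditioning on $e$ being free replaces its factor in (3) by $1$. Thus (16) gives

$$\mathbb E\big[R\,1\{U\le u\}\big]=\sum_e\mathbb P(U\le u\mid e\text{ free})\,(\phi'_e-\phi_e)=\partial_t\overline C^t(u).$$

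It follows that $(\partial_t\overline c^t/\overline c^t)(U)=\mathbb E[R\mid U]$. The inner integral in (15) is therefore at most $\mathbb ER^2$.

The terms of $R$ are orthogonal given $\mathcal G$, because of two distinct edges one has an end outside the other. By (17),

$$\mathbb ER^2=\frac1{m^2}\sum_{\{ij\}\in S}\mathbb E\Big[\frac{1\{\{ij\}\text{ free}\}}{\eta_i\eta_j}\iint w_{ij}^2(s,s')\,F_i(s)F_j(s')\,\frac{ds\,ds'}{ss'}\Big].$$

Given any set of free edges containing $\{ij\}$, the pair $(U_i,U_j)$ has law $\Pi$. So $F_i(s)F_j(s')$ has conditional mean $ss'$. Given only that $\{ij\}$ is free, $\eta_i$ and $\eta_j$ are independent, and $n_i\eta_i-1$ is binomial with parameters $n_i-1$ and $m$. The conditional mean of $1/\eta_i$ is then $(1-(1-m)^{n_i})/m\le1/m$.

Hence $\mathbb ER^2\le m^{-3}\sum_e\|w_e\|_2^2$. We conclude by (6) and (15). ∎

### Proof of Corollary 1

Label the vertices $1,2,\dots$, and let $W$ be a finite set of vertices. Replace each edge leaving $W$ by a pendant edge carrying $\Pi$. This gives a finite PBC copula, which is the law of $(U_i)_{i\in W}$ together with some independent uniform variables. Theorems 1 and 2 thus apply to $(U_i)_{i\in W}$, with the sum $D$ restricted to the edges inside $W$.

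If $D=\infty$, Theorem 1 provides tests with arbitrarily small errors. Hence $\overline C$ and $\Pi$ are mutually singular.

Assume now that $D<\infty$ and that every $C_e$ has a density. Let $\overline C_{>k}$ be the law of $(U_i)_{i>k}$. By Theorem 2 and lower semicontinuity,

$$H^2(\overline C_{>k},\Pi)\le K\sum_{k<i<j}H^2(\overline C_{ij},\Pi)\longrightarrow0\qquad(k\to\infty).$$

Let $Z$ be a Borel set with $\Pi(Z)=0$. Let $Z_k$ be the set of $(u_i)_{i>k}$ at which the section of $Z$ has positive Lebesgue measure in $[0,1]^k$. By Fubini's theorem, $\Pi(Z_k)=0$.

Given all the $V_{ij}$ with $i>k$, the finitely many remaining latent variables have a joint density. So does $(U_1,\dots,U_k)$. Therefore $\overline C(Z)\le\overline C_{>k}(Z_k)\le H^2(\overline C_{>k},\Pi)$ for every $k$, and $\overline C(Z)=0$. ∎

### Proof of Proposition 1

In (i) and (ii), put $w=B_1B_2(c-1)$. We use the fact that, when $\int_0^1f=0$,

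$$Bf(s)=f(s)+\frac1s\int_s^1f.\tag{18}$$

*(i)* The function $w$ is bounded. By (18), it tends to $c(1,1)-1\ne0$ at $(1,1)$. Since $u^a\ge u$ and $v^b\ge v$, we have $\iint w^2(u^a,v^b)\,du\,dv\asymp1$ uniformly in $a,b\in(0,1]$. By (5), $\overline c_{ij}\le\sup c$. Hence (6) gives

$$H^2(\overline C_{ij},\Pi)\asymp\|\overline c_{ij}-1\|_2^2\asymp(n_in_j)^{-2}.$$

*(ii)* Let $q=2/(1+r)\in(1,2)$. There are $dn/2$ edges, so we must show that $H^2(\overline C_{ij},\Pi)=n^{-2q+o(1)}$.

The Gaussian copula gives mass $\epsilon^{q+o(1)}$ to $[1-\epsilon,1]^2$ as $\epsilon\to0$, see [11]. Thus $C(s,s)-s^2=(1-s)^{q+o(1)}$ as $s\to1$. By (2), $\overline C_{ij}(\frac12,\frac12)-\frac14=n^{-q+o(1)}$, which proves the lower bound.

For the upper bound, pass to normal coordinates $(z_1,z_2)$. The measure $c^2\,ds\,dt$ becomes a multiple of a centered Gaussian measure. Its precision matrix has eigenvalue $q-1$ in the direction $(1,1)$, and eigenvalue $2/(1-r)-1$ in the direction $(1,-1)$. In particular $c\in L^2$. Let $z$ be the normal quantile of order $1-\epsilon$. Integrating over the half-plane $z_1+z_2>2z$ gives

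$$\iint_{[1-\epsilon,1]^2}(c-1)^2\le O\big(\exp(-(q-1)z^2)\big)+\epsilon^2=\epsilon^{2q-2+o(1)}.$$

For $\epsilon\le1/2$, the operator (18) has norm at most $2$ on $L^2(1-\epsilon,1)$. The same bound therefore holds for the integral of $w^2$ over this square. By (6),

$$H^2(\overline C_{ij},\Pi)\le\|\overline c_{ij}-1\|_2^2=n^{-2}\iint w^2(s,t)\,(st)^{n-1}\,ds\,dt.$$

Take $\epsilon=2\log n/(n-1)$. The square $[1-\epsilon,1]^2$ contributes at most $n^{-2q+o(1)}$. Outside it we have $(st)^{n-1}\le n^{-2}$, so the rest contributes $O(n^{-4})$. This proves the upper bound.

*(iii)* We have $C(s,s)-s^2=(\lambda+o(1))(1-s)$ as $s\to1$. Let $Y=-\log\min(U_i,U_j)$. By (2), uniformly in $x\in(0,1]$ as $n\to\infty$,

$$\overline C_{ij}(Y\le x)-\Pi(Y\le x)=(\lambda+o(1))\exp(-2x)\,\frac xn.$$

Let $1/n\le x\le1/10$, so that $2\exp(-4x)-\exp(-2x)\in[1/2,1]$. The event $\{x<Y\le2x\}$ has probability at most $4x^2$ under $\Pi$. For large $n$, its probability under $\overline C_{ij}$ exceeds its probability under $\Pi$ by an amount between $\lambda x/(3n)$ and $2x/n$. Both probabilities are thus at most $6x^2$. The squared difference of their square roots is at least

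$$\frac{(\lambda x/3n)^2}{24x^2}=\frac{\lambda^2}{216\,n^2}.$$

Taking $x=2^k/n$ gives of the order of $\log n$ disjoint events. Hence $H^2(\overline C_{ij},\Pi)\ge2\kappa\,n^{-2}\log(n+1)$ for large $n$ and some $\kappa>0$. Since $\overline C_{ij}\ne\Pi$ for every $n$, this holds for all $n$ after decreasing $\kappa$.

Multiplying by $dn/2$ gives the first inequality. The second holds because $\log(n+1)/n$ is decreasing and $n\le d-1$. ∎

### Proof of Proposition 2

Write $\nu_{ij}=n_in_j$ and $w_\theta=B_1B_2\dot c_\theta$. The functions $w_\theta$ are uniformly bounded. By (R) and (18), there is $u_0\in(0,1)$ such that $w_\theta$ has constant sign and is bounded away from zero on $\Theta\times[u_0,1]^2$. Since $m\le\overline c_e\le M$, formula (6) gives

$$H^2(\overline C_{e,\theta},\overline C_{e,\theta'})\asymp(\theta-\theta')^2/\nu_e^2.\tag{19}$$

The density of $\overline C_{\boldsymbol\theta}$ is a conditional expectation of $\prod_ec_{\theta_e}(\xi_e)$. It is therefore bounded away from zero, with bounded derivatives that are continuous in $\boldsymbol\theta$. Consequently, for any vector $z$ and as $t\to0$,

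$$4t^{-2}H^2(\overline C_{\boldsymbol\theta},\overline C_{\boldsymbol\theta+tz})\to z^\top Iz,\qquad4t^{-2}D(\overline C_{\boldsymbol\theta},\overline C_{\boldsymbol\theta+tz})\to z^\top Jz.$$

Theorems 1 and 3 give the matrix inequalities, and (19) gives the order of $J_{ij}$. ∎

### Proof of Theorem 4

We keep the notation of the previous proof. By (19) and Theorems 1 and 3,

$$H^2(\overline C_{\boldsymbol\theta},\overline C_{\boldsymbol\theta'})\asymp\min\Big\{1,\sum_e(\theta_e-\theta'_e)^2/\nu_e^2\Big\}.\tag{20}$$

Put $\tau_e^2=\min(N^{-1},\nu_e^{-2})$ and $\Sigma=\sum_e\tau_e^2$.

*Upper bound.* We have

$$\partial_\theta\overline C_{e,\theta}(u_0,u_0)=\frac{u_0^2}{\nu_e}\int_{u_0}^1\!\int_{u_0}^1w_\theta(u^a,v^b)\,\frac{du\,dv}{uv}.$$

This derivative has constant sign, and its modulus is of order $1/\nu_e$. Let $\widehat\theta_e\in\Theta$ bring $\overline C_{e,\theta}(u_0,u_0)$ as close as possible to the corresponding empirical frequency. That frequency has variance at most $1/(4N)$, and $\Theta$ is bounded. Hence $\mathbb E(\widehat\theta_e-\theta_e)^2/\nu_e^2=O(\tau_e^2)$. By (20), the risk of $\overline C_{\widehat{\boldsymbol\theta}}$ is $O(\min(1,\Sigma))$.

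*Lower bound.* We use Assouad's method [18]. Let $\theta_0=\min\Theta$, and consider the cube

$$\theta_e\in\Big\{\theta_0,\ \theta_0+\frac{\kappa\,\nu_e\tau_e}{\sqrt{\max(1,\Sigma)}}\Big\},\qquad e\in S,$$

where $\kappa\in(0,1)$ is small and depends only on the family. Since $\nu_e\tau_e\le1$, the cube lies in $\Theta^S$. On the cube, the sum in (20) is at most one, so the loss is comparable to that sum.

Any estimator can be replaced by the vertex of the cube nearest to it in Hellinger distance. This multiplies the loss by at most four.

Consider two vertices differing only at $e$. By (20), the squared Hellinger distance between the laws of the two samples is $O(N\kappa^2\tau_e^2)=O(\kappa^2)$. For small $\kappa$, the two error probabilities of any test between them thus add up to at least $1/2$. Under the uniform prior on the cube, each coordinate is then misestimated with probability at least $1/4$. The risk is therefore at least a constant multiple of

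$$\sum_e\frac{\tau_e^2}{\max(1,\Sigma)}=\min(1,\Sigma).$$

*The worst graph.* We have $\tau_e^2\le N^{-3/4}\nu_e^{-1/2}$ and

$$\sum_e\nu_e^{-1/2}\le\frac12\sum_{\{ij\}\in S}\Big(\frac1{n_i}+\frac1{n_j}\Big)=\frac d2.$$

Hence $\Sigma\le dN^{-3/4}/2$ on every graph.

Conversely, suppose that $N^{1/4}\le d-3$. Choose an even integer $n\in[N^{1/4},N^{1/4}+2]$ and an $n$-regular circulant graph on $d$ vertices. For this graph, $\Sigma=d/(2n^3)\ge dN^{-3/4}/54$. The condition $N^{1/4}\le d-3$ holds for large $d$ along any sequence with $N=O(d^{4/3})$. The last assertion of the theorem follows. ∎
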